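# The Optimal Hessian-Trace Exponent for Preconditioned Warm-Start Sampling Is One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from $p\propto\exp(-\frac m2\|x\|^2-f(x))$ on $\mathbb R^d$, where $0\preceq\nabla^2f\preceq H$, and put $T=\mathrm{tr}(H)/m$. Liu, Fang and Zhang obtained a rate proportional to $T^{1/3}$ times the condition number, which can itself be of order $T$. We determine the best possible exponent of $T$ for algorithms that query values and gradients and are given a warm start and a constant-factor approximation of the covariance.

At small constant Wasserstein accuracy, every such algorithm needs $T^{1/3-o(1)}$ queries. Conversely, $\widetilde{\mathcal O}(T^{1/3}\epsilon^{-4/3})$ expected queries give error $\epsilon/\sqrt m$, with no condition-number factor and only logarithmic factors in $d$. The upper bound rests on a new inequality: in isotropic position, resampling at distance $h$ per coordinate changes $\nabla f$ by $\widetilde{\mathcal O}(hT)$ in mean square, whatever the spectrum of $H$.

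## 1 Introduction

A posterior with a Gaussian prior often has only a few strongly curved directions. Freund et al. [2022] and Liu, Fang and Zhang [2023] capture this with a matrix $H$ that dominates every Hessian of the negative log-likelihood. Write $T=\mathrm{tr}(H)/m$, and let $\kappa$ be the condition number. With the minimizer at the origin, the DRUL algorithm of Liu, Fang and Zhang reaches $W_2$-error $\epsilon/\sqrt m$ in $\widetilde{\mathcal O}(\kappa^2+\kappa T^{1/3}\epsilon^{-2/3})$ steps.

As their ridge-separable example shows, $\kappa$ and $T$ can have the same order. Even an accelerated sampler then pays $\sqrt\kappa\approx\sqrt T$. Preconditioning by the covariance does not remove this factor, because one steep wall makes $\kappa$ large while hardly changing the covariance. This leaves the following question.

> *When the trace is the only control on curvature, which power of it does a sample cost?*

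We show that the power is exactly $1/3$ once a warm start and an approximate covariance are available. The cost of obtaining these two inputs is not counted.

**Table 1.** Query complexities at constant accuracy.

| Result | Inputs | Queries | When $\kappa\approx T$ |
|---|---|---|---|
| DRUL [Liu, Fang and Zhang, 2023] | minimizer | $\widetilde{\mathcal O}(\kappa^2+\kappa T^{1/3})$ | $T^2$ |
| Proximal BPS [Chen et al., 2026] | warm start | $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ | $T^{1/2}d^{1/4}$ |
| **Theorem 4.1** (lower bound) | warm start, covariance | $T^{1/3-o(1)}$ | $T^{1/3-o(1)}$ |
| **Theorem 4.2** (upper bound) | warm start, covariance | $\widetilde{\mathcal O}(T^{1/3})$ | $T^{1/3}$ |

Our contributions are the following.

(A) We prove a $T^{1/3-o(1)}$ lower bound that holds even when $H$, an approximate covariance and a warm start are given.

(B) We prove a gradient-fluctuation inequality for nearly isotropic targets that involves $\mathrm{tr}(H)$ and no operator norm.

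(C) We give a sampler that attains the exponent $1/3$ in the same model.

## 2 Related works

**Upper bounds.** DRUL builds on the randomized midpoint method of Shen and Lee [2019]. From a warm start, Chen et al. [2026] and Yuan et al. [2026] need $\widetilde{\mathcal O}(\sqrt\kappa d^{1/4})$ queries. For $\kappa=2$, OpenAI [2026] needs $d^{o(1)}$. For minimizing quadratics of bounded trace, a cube-root rate is known to be optimal [Liu, Zhao et al., 2023].

Our outer chain follows the Proximal BPS of Chen et al. [2026], which in turn builds on the proximal sampler [Lee et al., 2021]. The reflected auxiliary point, the reference gradient and the harmonic half-turn are theirs. They take $h^2$ below the inverse smoothness constant. Our steps can be polynomially longer, which requires different local moves and a different mixing proof.

**Lower bounds.** Gaussian targets need $\Omega(\min\{d,\sqrt\kappa\})$ queries in total variation [Chewi et al., 2024; Zhou and Suzuki, 2026a]. This is $T^{1/3}$ at $\kappa=d^2$, but those instances become easy once the covariance is approximately known. Zhou and Suzuki [2026b] prove an $\exp(\Omega(\log^{1/3}d))$ bound at $\kappa=2$ from a warm start. Like them, we use a random potential, a second-moment estimate, and warm starts biased along one direction.

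**Techniques.** Lemma A.1 is a covariance estimate for Eldan's stochastic localization, of the kind developed by Lee–Vempala, Klartag–Lehec and Bizeul–Klartag. The Brownian coupling in Section A.3 follows the spirit of Eldan and Lehec's comparison of log-concave and Gaussian vectors. Algorithm 1 uses Ehrhard's inequality as in the small-deviation bound of Paouris and Valettas. Algorithm 2 combines Neal's reflective slice sampling with the Garsia–Milne involution principle. The test function in Appendix C is the usual one from $L^2$ hypocoercivity (Dolbeault–Mouhot–Schmeiser), and the averaging over run lengths is as in Chatterjee's treatment of nonreversible chains.

## 3 Preliminary and problem setup

### 3.1 Notations

The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. We write $\gamma=\mathcal N(0,I)$ and $\ell=\log(e\,dT\beta/\epsilon)$, with $\beta$ defined below. The letter $K$ denotes a quantity of the form $C\ell^C$ that may change between lines, and $\widetilde{\mathcal O}$ hides such a factor.

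### 3.2 Sampling problem

**Assumption 3.1.** $p\propto\exp(-\frac m2\|x\|^2-f)$, where $f\in\mathcal C^2$, $0\preceq\nabla^2f\preceq H$, $\mathrm{tr}(H)\le mT$ and $T\ge2$.

**Assumption 3.2.** The algorithm knows $m,T,\beta$ and a matrix $\widehat\Sigma$ with $\widehat\Sigma\preceq\mathrm{Cov}(p)\preceq4\widehat\Sigma$. It receives one point $X_0$ whose law is unknown but is at most $\beta p$.

A query returns $f(x)$ and $\nabla f(x)$. Since $\mathrm{Cov}(p)\preceq I/m$, substituting $\widehat\Sigma^{1/2}x$ for $x$ gives the *normalized form*
$$p\propto e^{-U},\quad U=\tfrac12x^\top Qx+f,\quad 0\prec Q\preceq I,\quad 0\preceq\nabla^2f\preceq H,\quad \mathrm{tr}(H)\le T,\quad I\preceq\mathrm{Cov}(p)\preceq4I.\tag{3.1}$$
We use these coordinates throughout the upper bound.

### 3.3 Preliminary

We use the standard Poincaré, log-Sobolev, Talagrand and Brascamp–Lieb inequalities for strongly log-concave measures, together with the following results.

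* **(F1)** [Klartag, 2023] A log-concave measure $\nu$ on $\mathbb R^d$ has Poincaré constant at most $C\log(ed)\|\mathrm{Cov}(\nu)\|$.
* **(F2)** [Caffarelli, 2000; Chewi and Pooladian, 2023] The Brenier map $\Phi$ from $\mathcal N(0,\Xi)$ to a $t$-strongly log-concave measure satisfies $0\preceq\nabla\Phi\preceq(t\Xi)^{-1/2}$. Its inverse is Lipschitz if the target potential has bounded Hessian.
* **(F3)** [Ehrhard, 1983] For convex $G$, the standard normal quantile of $\gamma(G\le\lambda)$ is concave in $\lambda$.
* **(F4)** [Pisier, 1986, combined with Tropp, 2012] Let $S$ be a smooth symmetric $r\times r$ matrix function of a standard Gaussian vector, with $\sum_j(\partial_jS)^2\preceq vI$. Then $\Pr(\|S-\mathbb ES\|\ge a)\le2re^{-ca^2/v}$.
* **(F5)** [Bacry et al., 2018] For adapted symmetric $d\times d$ matrices with $\sum_jN_j^2\preceq vI$, we have $\Pr(\|\sum_j\int_0^tN_j\,\mathrm dW_j\|\ge a)\le2de^{-ca^2/(vt)}$.

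**Heat flow.** Let $X\sim p$, and let $Y_s$ be $X$ plus an independent Brownian motion at time $s$. Its density $e^{-V_s}$ is log-concave. Given $Y_s=y$, the law of $X$ is $p_{y,s}\propto e^{-U(x)-\|x-y\|^2/2s}$. Put
$$A_s=\nabla^2V_s(Y_s),\qquad Q_s=Q(I+sQ)^{-1},\qquad D_s=A_s-Q_s,\qquad g_s=\mathbb E[\nabla f(X)\mid Y_s].$$
We have $A_s=I/s-\mathrm{Cov}(X\mid Y_s)/s^2$. By the Cramér–Rao and Brascamp–Lieb inequalities, this covariance lies between $(Q+H+I/s)^{-1}$ and $(Q+I/s)^{-1}$. Thus $Q_s\preceq A_s\preceq(Q+H)(I+s(Q+H))^{-1}$, and so
$$0\preceq D_s\preceq A_s,\qquad A_s\preceq I/s,\qquad A_s\preceq I+H,\qquad \mathrm{tr}(D_s)\le T.\tag{3.2}$$
Integration by parts gives
$$\nabla V_s(Y_s)=g_s+Q_s(Y_s-sg_s).\tag{3.3}$$
Run backward in $s$, the process $Y$ is a diffusion with drift $-\nabla V_s$, driven by a Brownian motion $W$. Along it $g$ is a martingale, so (3.3) and Itô's formula give
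$$\nabla f(X)-g_s=\int_0^s(I+uQ)D_u\,\mathrm dW_u.\tag{3.4}$$

**Local coordinates.** Given $(y,s)$ and a reference vector $a$, set
$$\Sigma_s=s(I+sQ)^{-1},\qquad x_a=\Sigma_s(y/s-a),\qquad x=x_a+\Sigma_s^{1/2}z,\qquad G(z)=f(x)-\langle a,x\rangle.\tag{3.5}$$
Then $G$ is convex, and in the coordinate $z$ the law $p_{y,s}$ is $\nu=e^{-G}\gamma/Z$.

## 4 The algorithm and the matching bounds

The parameters are a step size $h$, $\eta=h^2$, $J=\lceil C\ell\rceil$, $n=\lceil CJ^2\rceil$ and $\rho=16n^2$. Both subroutines convert their output from $z$ back to $x$.

**Algorithm 1.** $\mathsf{Refresh}(x,y,s)$

1. Form $G$ with $a=\nabla f(x)$. Let $\lambda_1\le\lambda_3$ be the lower and upper quartiles of its values at $n$ independent draws from $\gamma$.
2. If $\lambda_3-\lambda_1\le n^{-1/2}$, the test *passes*. Draw up to $n$ fresh points $z\sim\gamma$, accepting each with probability $\min\{1,e^{\lambda_1-1-G(z)}\}$. Return the first accepted point, or $x$ if there is none.
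3. Otherwise, return $x$ if $s=\eta\rho^{-J}$. If $s$ is larger, repeat the following $\rho n+1$ times and then return $x$:
$$y'\sim\mathcal N\big((1-\tfrac1\rho)x+\tfrac1\rho y,\ (1-\tfrac1\rho)\tfrac s\rho I\big),\qquad x\leftarrow\mathsf{Refresh}(x,y',s/\rho).$$

An *arc* is a curve $z(t)=z\cos t+v\sin t$ on $[0,\pi]$ together with a level $\lambda$. An interval is *odd* if $G(z(t))-\lambda$ has opposite signs at its two ends. A *cell* is a dyadic subinterval of $[0,\pi]$ of length $\pi2^{-J}$. To *bisect* an odd interval is to pass repeatedly to its odd half until a cell is reached.

**Algorithm 2.** $\mathsf{HalfTurn}(x,y,a)$

1. Use (3.5) with $s=\eta$. Draw $v\sim\gamma$ and set $\lambda=G(z)+\mathrm{Exp}(1)$. If $G(-z)<\lambda$, return $-z$. Otherwise bisect $[0,\pi]$.
2. Draw $t$ uniformly in the cell found and reset $\lambda=G(z(t))$. Reflect $\dot z(t)$ in the hyperplane orthogonal to $\nabla G(z(t))$. Replace the arc by the whole arc that has this position and velocity at time $t$.
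3. From the cell of $t$, climb the dyadic tree until the current interval has an odd sibling. Bisect that sibling and go to step 2. If the root is reached first, return $z(\pi)$.

**Algorithm 3.** Start from $x=X_0$ and $\xi\sim\gamma$. In one step, set $y=x+h\xi$ and $w=\mathsf{Refresh}(x,y,\eta)$, and then make one of three moves:

* with probability $h$, redraw $\xi\sim\gamma$;
* with probability $h$, set $(x,\xi)=(w,(y-w)/h)$;
* otherwise, set $x'=\mathsf{HalfTurn}(x,y,\nabla f(w))$ and $(x,\xi)=(x',(x'-y)/h)$.

Run $\lceil C\ell\rceil$ epochs, each with a number of steps drawn uniformly from $\{0,\dots,N-1\}$, where $N=\lceil C\ell/h\rceil$. Output $x$. As a safeguard, stop and output $X_0$ if the query count reaches $2^{J/4}$, or if the final point is farther than $2^{J/32}$ from $X_0$.

### 4.1 Main theorems

**Theorem 4.1 (Lower bound).** Let $T$ be sufficiently large, $d=\lfloor T^{1/3}\rfloor$, $\beta=3$ and $0<\epsilon\le1/20$. Suppose that, on every input satisfying Assumptions 3.1 and 3.2, a randomized algorithm makes at most $q$ queries in expectation and has $W_2$-error at most $\epsilon/\sqrt m$. Then
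$$q\ \gtrsim\ \frac{T^{1/3}}{\log T}\,e^{-C\epsilon\sqrt{\log T}}.$$
This holds even if $H$ is known and each query returns all derivatives of $f$.

**Theorem 4.2 (Upper bound).** Let Assumptions 3.1 and 3.2 hold, and let $\epsilon\in(0,1)$. With $h=(\epsilon/\beta)^{4/3}T^{-1/3}/K$ for a suitable $K$, Algorithm 3 has $W_2$-error at most $\epsilon/\sqrt m$ in the original coordinates. Its expected number of queries is
$$\widetilde{\mathcal O}\big(\beta^{7/3}\,T^{1/3}\epsilon^{-4/3}\big).$$

**Discussion.** At $\beta=3$ and fixed $\epsilon\le1/20$, the worst-case cost over dimensions polynomial in $T$ is therefore $T^{1/3\pm o(1)}$. At $\epsilon=(\log T)^{-1/2}$ the two bounds agree up to logarithms. The algorithm does not need to know $H$.

Unlike DRUL, it needs function values and Assumption 3.2, and its dependence on $\epsilon$ is worse. We claim optimality only for the exponent of $T$.

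## 5 Intuition

**Isotropy limits gradient fluctuations.** Smoothness alone bounds $\mathcal V(s):=\mathbb E\|\nabla f(X)-g_s\|^2$ by $Cs\|H\|\,\mathrm{tr}(H)$. In isotropic position, however, a direction of curvature $L$ behaves like a wall that is felt only a fraction $L^{-1/2}$ of the time. The next theorem turns this picture into an inequality.

**Theorem 5.1.** Under (3.1), there is $K_0\le C\log^C(edT)$ such that $\mathcal V(s)\le K_0T\sqrt s$ for all $0<s\le1$.

Put $\sigma^2=K_0Th^3$, so that $\eta\mathcal V(\eta)\le\sigma^2$. Thus $p_{y,\eta}$ is typically close to a Gaussian once $h\ll T^{-1/3}$. From now on $\sigma\le1$ and $h\le c/\sqrt\ell$.

**Unseen collisions can be skipped.** An arc may leave the slice $\{G<\lambda\}$ for a very short time, and detecting every such excursion would be expensive. Algorithm 2 first tests only the endpoint. Bisection pairs up the remaining crossings, so they need attention only when the algorithm lands on one.

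**Lemma 5.2.** Let $(x,y)$ have the law of $(X,Y_\eta)$, and let $a=\nabla f(w)$ for a conditionally independent $w\sim p_{y,\eta}$. Each subroutine can be coupled with an ideal version that has expected cost at most $K$, so that the two runs differ with probability at most $K(d+T)2^{-J}$. Moreover:

(A) Given its input, the ideal $\mathsf{Refresh}$ returns an exact draw from $p_{y,\eta}$.

(B) Given $(y,a)$, the ideal $\mathsf{HalfTurn}$ maps $z\sim\nu$ to $z'\sim\nu$, and for every vector $u$,
$$\mathbb E|\langle u,z+z'\rangle|\le2\,\mathbb E_\nu|\langle u,\nabla G\rangle|.\tag{5.1}$$

**First moments suffice for ballistic mixing.** Inequality (5.1) says that momentum is nearly conserved. It is only an $L^1$ bound, but a warm start has a bounded density, so this is enough. Let $\mathsf P$ be one step of Algorithm 3 with the ideal subroutines. By Lemma 5.2 it preserves $p\otimes\gamma$.

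**Lemma 5.3.** For every bounded $F$ with mean zero under $p\otimes\gamma$,
$$\|F\|_2\lesssim\frac\ell h\|F-\mathsf P^*F\|_2+\sqrt\sigma\,\|F\|_\infty .$$

**A fresh sample needs a fresh hole.** The hard target for Theorem 4.1 lives on the centers of unusually large empty balls of a Poisson process. A query inspects only $\mathcal O(1)$ of the process's intensity, while such a ball has intensity of order $d/\log d$.

## 6 Conclusion

Given a warm start and an approximate covariance, the cube root of the trace in the DRUL bound cannot be lowered, while the condition number can be removed entirely. It remains open whether the exponent $1/3$ can be reached without these two inputs, or with polylogarithmic dependence on $1/\epsilon$.

# A Proof of Theorem 5.1

In this appendix $\ell=\log(edT)$, and an event is *rare* if its probability is $\mathcal O(T^{-2})$. Fix $s\le1$ and an orthogonal projection $P$ of rank $r\ge1$.

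## A.1 Localization

**Lemma A.1.** For $t=c/\ell^2$, the law of $Y_s$ is a mixture of measures $\nu_\theta\propto\exp(-V_s(y)+\langle\theta,y\rangle-t\|y\|^2/2)$, and $\mathrm{Cov}(\nu_\theta)\succeq I/2$ outside a rare event.

*Proof.* Run stochastic localization on $e^{-V_s}$ up to time $t$. The covariance $\Gamma$ starts between $I$ and $5I$ and obeys
$$\mathrm d\Gamma=\sum_jN_j\,\mathrm dW_j-\Gamma^2\,\mathrm dt,\qquad N_j=\mathbb E[y_j\,yy^\top],$$
where $y$ is centered under the current measure. Stop when $\|\Gamma-\Gamma_0\|=1/2$. Until then $\|\Gamma\|\le6$, so (F1) gives a Poincaré constant $\mathcal O(\ell)$.

For a unit vector $v$ and $N_v=\sum_jv_jN_j$,
$$\sum_j\|N_jv\|^2=\|N_v\|_F^2=\mathrm{Cov}\big(\langle v,y\rangle,\ y^\top N_vy\big)\lesssim\sqrt\ell\,\|N_v\|_F .$$
Hence $\sum_jN_j^2\preceq C\ell I$. The drift contributes at most $36t\le1/4$. By (F5), the process stops before time $t$ with probability at most $2de^{-c/(\ell t)}$. This is rare when the constant in $t$ is small. $\square$

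## A.2 A cheap move along the range of $P$

Let $\Lambda=C\ell/t^2$ and $\Xi=I+(\Lambda^2-1)P$. Let $\Phi_0$ and $\Phi$ be the Brenier maps onto $\nu_\theta$ from $\gamma$ and from $\mathcal N(0,\Xi)$, respectively. Independently of $\theta$ and of each other, take $\omega\sim\gamma$, $\zeta\sim\mathcal N(0,(\Lambda^2-2)P)$ and a standard Brownian motion $b$. Define
$$Y=\Phi_0(\omega),\qquad Y'=\Phi\big(\omega+Pb_s/\sqrt s+\zeta\big).$$
Both have the law of $Y_s$. For $0\le\tau\le s$, let
$$M_\tau=\sqrt{t\Lambda}\ \mathbb E\big[\nabla\Phi(\omega+Pb_s/\sqrt s+\zeta)\,P\ \big|\ \theta,\omega,b_\tau\big].$$

**Lemma A.2.** (i) $\mathbb E\langle\nabla V_s(Y),Y-Y'\rangle\le r\log\Lambda$.

(ii) $\|M_\tau\|\le1$. For each $\tau$, outside a rare event, $PM_\tau\succeq P/K_1$ with $K_1=4\sqrt\Lambda/t$.

*Proof.* (i) Fix $\theta$ and the shift $k=Pb_s/\sqrt s+\zeta$. Let $V$ be the potential of $\nu_\theta$, and let $\Psi=\Phi(\Phi_0^{-1}(\cdot)+k)$. This map is bi-Lipschitz by (F2), and $Y'=\Psi(Y)$.

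Its Jacobian is a product of two positive definite matrices, so $\log\det\nabla\Psi\le\mathrm{div}(\Psi-\mathrm{id})$. Change of variables and integration by parts give
$$\mathrm{KL}(\Psi_\#\nu_\theta\|\nu_\theta)=\mathbb E[V(Y')-V(Y)-\log\det\nabla\Psi(Y)]\ge\mathbb E[V(Y')-V(Y)-\langle\nabla V(Y),Y'-Y\rangle].$$
The left side equals $\mathrm{KL}(\mathcal N(k,I)\|\mathcal N(0,\Xi))$, whose mean over $k$ is $r\log\Lambda$. Since $V-V_s$ is convex, the right side only decreases when $V$ is replaced by $V_s$. Now average and use $\mathbb EV_s(Y')=\mathbb EV_s(Y)$.

(ii) Write $B=\nabla\Phi$. By (F2), $B\,\Xi^{1/2}B\preceq t^{-1/2}B$ and $PBP\preceq t^{-1/2}\Lambda^{-1}P$. Therefore
$$\|BP\|^2\le\frac1{t\Lambda},\qquad B\,\Xi B\preceq\Lambda t^{-1/2}B .$$
The first bound gives $\|M_\tau\|\le1$.

Fix $\theta$ with $\mathrm{Cov}(\nu_\theta)\succeq I/2$. The Gaussian Poincaré inequality gives $I/2\preceq\mathbb E[B\,\Xi B]$. By the second bound, $\mathbb EB\succeq\frac{\sqrt t}{2\Lambda}I$.

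We can write $PM_\tau=\sqrt{t\Lambda}\,S(w)$, where
$$w=\omega+Pb_\tau/\sqrt s,\qquad S(w)=\mathbb E_{z\sim\gamma}\,PB(w+\varsigma Pz)P,\qquad \varsigma^2=\Lambda^2-1-\tau/s.$$
Because $B$ is symmetric, Gaussian integration by parts gives, for unit $v$ in the range of $P$,
$$Sv=\varsigma^{-1}\mathbb E_z[\langle\Phi,v\rangle Pz],\qquad(\partial_jS)v=\varsigma^{-1}\mathbb E_z[(Bv)_j\,Pz].$$
By Bessel's inequality,
$$\sum_j\|(\partial_jS)v\|^2\le\varsigma^{-2}\,\mathbb E_z\|Bv\|^2\le\frac2{t\Lambda^3}.$$
Since $\mathrm{Cov}(w)\preceq2I$, (F4) gives $\|S-\mathbb ES\|\le\frac{\sqrt t}{4\Lambda}$ except with probability $2re^{-ct^2\Lambda}$. This is rare by the choice of $\Lambda$. Outside that event, $S\succeq\frac{\sqrt t}{4\Lambda}P$. $\square$

## A.3 Curvature along the move

Take a further independent Brownian motion $b'$ and set
$$\mathrm dW=M_\tau\,\mathrm db+(I-M_\tau M_\tau^\top)^{1/2}\,\mathrm db'.$$
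By Lévy's theorem, $W$ is a Brownian motion independent of $(\theta,\omega)$. Use it to drive the backward diffusion from $Y_s=Y$ to $Y_0=X$, with $u=s-\tau$. The resulting path has the law described in Section 3.3.

**Lemma A.3.** $\displaystyle\mathbb E\int_0^s\mathrm{tr}(M_{s-u}^\top A_uM_{s-u})\,\mathrm du\le K\sqrt s\,(r+sT)$.

*Proof.* We estimate $\mathcal E=\mathbb E\langle\nabla f(X)-g_s,\,Y'-Y\rangle$ in two ways.

The martingale $\mathbb E[Y'\mid\theta,\omega,b_\tau]$ has differential $(st\Lambda)^{-1/2}M_\tau\,\mathrm db$. By (3.4) and the Itô isometry,
$$\sqrt{st\Lambda}\ \mathcal E=\mathbb E\int_0^s\mathrm{tr}\big(M^\top(I+uQ)D_uM\big)\,\mathrm du\ \ge\ \mathbb E\int_0^s\mathrm{tr}(M^\top A_uM)\,\mathrm du-sr.$$
Here we used $(I+uQ)D_u=A_u-Q(I-uA_u)$, $\|Q(I-uA_u)\|\le1$ and $\|M\|_F^2\le r$.

For the upper bound, convexity gives
$$\mathbb E\langle\nabla f(X),Y'-X\rangle\le\mathbb Ef(Y_s)-\mathbb Ef(X)\le sT/2.$$
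Also $\mathbb E\langle\nabla f(X),X-Y\rangle=0$, because $Y-X$ is independent of $X$. With $\Delta=Y-Y'$, this yields $\mathcal E\le sT/2+\mathbb E\langle g_s,\Delta\rangle$.

Since $Y$ and $Y'$ have the same law, $\mathbb E\Delta=0$ and $\mathbb E\langle Q_sY,\Delta\rangle=\frac12\mathbb E\,\Delta^\top Q_s\Delta$. The Brascamp–Lieb inequality gives $\mathbb E\|g_s-\mathbb Eg_s\|^2\le\mathbb E\,\mathrm{tr}\nabla^2f\le T$. By (3.3), Young's inequality and Lemma A.2(i),
$$\mathbb E\langle g_s,\Delta\rangle=\mathbb E\langle\nabla V_s(Y),\Delta\rangle-\tfrac12\mathbb E\,\Delta^\top Q_s\Delta+s\,\mathbb E\langle Q_s(g_s-\mathbb Eg_s),\Delta\rangle\le r\log\Lambda+\tfrac12s^2T .$$
Thus $\mathcal E\le r\log\Lambda+sT$, and the claim follows. $\square$

## A.4 Summing over the spectrum

Let $K_2=16K_1^2$ and $K_2\le\mu\le T$. Take $P$ to be the projection on the top $r=\min\{d,\lceil K_2T/\mu\rceil\}$ eigenvectors of $H$. By (3.2), $x^\top A_ux\le(1+\mu/K_2)\|x\|^2$ on the kernel of $P$.

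On the good event of Lemma A.2(ii), put $\widetilde M=M(PM)^{+}$, where $+$ denotes the pseudoinverse. Then $P\widetilde M=P$ and $\|\widetilde M\|\le K_1$. In the decomposition $x=\widetilde Mx+(I-\widetilde M)x$, the second term lies in the kernel of $P$ and has norm at most $2K_1\|x\|$. Hence
$$A_u\preceq2\widetilde M^\top A_u\widetilde M+\mu I,\qquad\text{so}\qquad\mathrm{tr}(D_u-\mu I)_+\le2K_1^2\,\mathrm{tr}(M^\top A_uM).$$
On the rare event we use $\mathrm{tr}(D_u)\le T$ instead.

By (3.2), $(D_u-\mu I)_+=0$ for $u\ge1/\mu$. We may therefore apply Lemma A.3 with $\min\{s,1/\mu\}$ in place of $s$, which gives
$$\mathbb E\int_0^s\mathrm{tr}(D_u-\mu I)_+\,\mathrm du\le K\sqrt s\,T/\mu .$$
For $\mu<K_2$ the left side is at most $sT$, and for $\mu>T$ it vanishes. Finally, (3.4) gives
$$\mathcal V(s)\le4\,\mathbb E\int_0^s\|D_u\|_F^2\,\mathrm du=8\int_0^\infty\mathbb E\int_0^s\mathrm{tr}(D_u-\mu I)_+\,\mathrm du\,\mathrm d\mu\le KT\sqrt s.\qquad\square$$

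# B Proof of Lemma 5.2

## B.1 The refresh

*Accuracy after a pass.* Except with probability $Ce^{-cn}$, the quartiles satisfy
$$\gamma(G<\lambda_1)\le0.3,\qquad\gamma(G\le\lambda_1)\ge0.2,\qquad\gamma(G\le\lambda_3)\ge0.7.$$
If the test also passes, the concave function in (F3) is at most $-1/2$ at $\lambda_1-n^{-1/2}$ and at least $1/2$ at $\lambda_1+n^{-1/2}$. Hence $\gamma(G\le\lambda_1-\tau)\le e^{-n\tau^2/8}$ for $\tau\ge1$.

Capping the weight $e^{\lambda_1-1-G}$ at one thus removes mass at most $Ce^{-cn}$, and each trial succeeds with probability at least $0.2/e$. So step 2 samples $\nu$ within $Ce^{-cn}$ in total variation.

*Probability of failing.* Let $\upsilon=\mathbb E_\nu\|\nabla G\|^2$. Then $\mathrm{KL}(\nu\|\gamma)\le\upsilon/2$ and $\mathrm{Var}_\nu(G)\le\upsilon$. If $\upsilon\le c/n$, the inequalities of Pinsker and Chebyshev place $G$ in an interval of length $n^{-1/2}$ with $\gamma$-probability at least $0.9$. The test then fails with probability at most $e^{-cn}$.

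Suppose the input has the law of $(X,Y_s)$ with $s=\eta\rho^{-j}$. By Theorem 5.1, $\mathbb E\upsilon\le2s\mathcal V(s)\le2\rho^{-3j/2}$. Therefore
$$\Pr(\text{fail})\le Cn\rho^{-3j/2}+e^{-cn}.\tag{B.1}$$

*Accuracy of the loop.* With exact subcalls, step 3 is the Gibbs sampler for $(X,Y_{s/\rho})$ given $Y_s=y$. By strong log-concavity, $y'\mapsto p_{y',s/\rho}$ is 1-Lipschitz in $W_2$. Each iteration therefore contracts $W_2$ by $1-1/\rho$. One further iteration turns a $W_2$-distance $\delta$ into a total variation distance at most $\delta\sqrt{\rho/s}$. The initial distance has mean at most $\sqrt{2ds}$, so the mean final error is at most $\sqrt{2d\rho}\,e^{-n}$.

*The ideal version.* Execute the full recursion tree, which has degree $B=\rho n+1$ and depth $J$, discarding the result of a loop whenever its test passed. As each call returns, correct its output by a maximal coupling so that, given its input, it has exactly the law $p_{y,s}$.

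Every input at depth $j$ then has the law of $(X,Y_{\eta\rho^{-j}})$. Since $B\rho^{-3/2}\le1/2$, (B.1) bounds the expected number of failed tests at depth $j$ by $Cn2^{-j}+B^je^{-cn}$.

The algorithm makes only the root call and children of failed calls, and each call costs $\mathcal O(n)$ queries. The expected cost is therefore $\mathcal O(n^2B)\le K$. Counting failed leaves as corrections, the probability of any correction is at most
$$CB^J\sqrt{d\rho}\,e^{-cn}+Cn2^{-J}\le K2^{-J},$$
because $n\ge CJ^2$. This proves (A).

## B.2 The half-turn

*Crossings.* Fix $(y,a)$ and give arcs the measure $\mathfrak m=Z^{-1}\gamma(\mathrm dz)\gamma(\mathrm dv)e^{-\lambda}\mathrm d\lambda$. The initial arc has law $\mathfrak m$ restricted to arcs that start below their level. By rotation invariance, it suffices to show that the final arc has law $\mathfrak m$ restricted to arcs that end below their level.

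Write $G_t=G(z(t))$. For almost every arc, the equation $G_t=\lambda$ has finitely many solutions, all transversal and none dyadic. Call them *up* or *down crossings* according to the sign of $\dot G_t$. By the area formula, $\mathfrak m$ times the counting measure on crossings equals
$$j(t)\,\gamma(\mathrm dz)\gamma(\mathrm dv)\,\mathrm dt,\qquad j(t)=Z^{-1}e^{-G_t}|\dot G_t|.\tag{B.2}$$
Let $\mathcal U$ and $\mathcal D$ be its up and down parts.

In terms of the position $z$ and velocity $v$ at time $t$, (B.2) is $|\langle\nabla G(z),v\rangle|\,\nu(\mathrm dz)\gamma(\mathrm dv)\,\mathrm dt$. Hence reflection maps $\mathcal U$ to $\mathcal D$, and each has mass at most $2\mathbb E_\nu\|\nabla G\|$.

*Pairing.* Bisecting an odd dyadic interval forever selects one crossing. Whenever two siblings are both odd, pair their selected crossings. One of them is up and the other is down.

For any crossing, the largest dyadic interval that selects it is either the root or has an odd sibling. So every crossing is paired exactly once, except the one selected by an odd root. Consequently:

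* the unpaired part $\mathcal U_0$ of $\mathcal U$ represents the arcs that start below and end above their level;
* the unpaired part $\mathcal D_0$ of $\mathcal D$ represents the arcs that start above and end below.

Pairing is a bijection within each arc, so it maps $\mathcal D-\mathcal D_0$ to $\mathcal U-\mathcal U_0$. In particular, $\mathcal U_0$ and $\mathcal D_0$ have equal mass.

*The ideal version.* In step 2, draw $t$ from the conditional law of $\mathcal U$ given the curve and the cell. Step 2 then becomes a Markov kernel $\mathsf R$ with $\mathcal U\mathsf R=\mathcal D$. In step 3, move to the partner of the current down crossing, and stop if it has none.

Let $\mathsf T$ be the sub-Markov kernel of one round. Then $\mathcal U\mathsf T=\mathcal U-\mathcal U_0$, and telescoping gives
$$\sum_{k\ge0}\mathcal U_0\mathsf T^k\le\mathcal U,\qquad\sum_{k\ge0}\mathcal U_0\mathsf T^k\mathsf R\le\mathcal D.\tag{B.3}$$
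The expected number of rounds is thus at most $2\mathbb E_\nu\|\nabla G\|$, and the loop ends almost surely. The measure of its terminal crossing is at most $\mathcal D_0$ and has the mass of $\mathcal U_0$, so it equals $\mathcal D_0$. Adding the arcs accepted in step 1 shows that $z'\sim\nu$.

A reflection at time $t$ with unit normal $\mathbf n$ moves the endpoint $z(\pi)$ by $-2\sin t\,\langle v,\mathbf n\rangle\mathbf n$. The first endpoint is $-z$, so (B.3) gives
$$\mathbb E|\langle u,z+z'\rangle|\le\int_0^\pi2\sin t\,\mathrm dt\cdot\mathbb E\big[\langle v,\mathbf n\rangle_+^2\,|\langle u,\nabla G\rangle|\big]=2\,\mathbb E_\nu|\langle u,\nabla G\rangle|.$$

*Cost and coupling.* Averaged over $(y,a)$, we have $\mathbb E\|\nabla G\|^2\le2\sigma^2\le2$. A round costs $\mathcal O(J)$ queries, so the expected cost is $\mathcal O(J)$.

Algorithm 2 can depart from the ideal version in two ways. First, it draws $t$ uniformly. Second, step 3 may err if the current crossing shares its cell with another one, in which case $j$ vanishes somewhere in that cell. By (B.3), each kind of departure has probability at most
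$$\pi2^{-J}\,\mathbb E\int_0^\pi|j'(t)|\,\mathrm dt\ \lesssim\ 2^{-J}\,\mathbb E\big[\langle\nabla G,v\rangle^2+v^\top\nabla^2G\,v+|\langle\nabla G,z\rangle|\big],$$
where $(z,v)\sim\gamma\otimes\gamma$ on the left and $(z,v)\sim\nu\otimes\gamma$ on the right. We have $\mathrm{tr}\nabla^2G\le T$ and $\mathbb E_\nu\|z\|^2\le d+\|\mathbb E_\nu\nabla G\|^2$. The bound is therefore $\mathcal O((d+T)2^{-J})$. This proves (B). $\square$

# C Proof of Theorem 4.2

## C.1 Proof of Lemma 5.3

Let $\Pi_x$ and $\Pi_y$ be the conditional expectations given $x$ and given $y=x+h\xi$. Then $\mathsf P=(1-2h)\mathsf P_0+h\Pi_x+h\Pi_y$, where $\mathsf P_0$ is the half-turn move. Put
$$\delta=\|F-\mathsf P^*F\|_2,\qquad\alpha^2=\|F-\Pi_xF\|_2^2+\|F-\Pi_yF\|_2^2.$$
Since $\mathsf P_0$ is a contraction and $h\le1/4$,
$$h\alpha^2\le\delta\|F\|_2,\qquad\|F-\mathsf P_0^*F\|_2\le2\delta+4h\alpha.\tag{C.1}$$

*The test function.* Let $\phi\in\mathcal C_c^\infty$ and $\psi=\langle\nabla U,\nabla\phi\rangle-\mathrm{tr}\nabla^2\phi$. Such $\psi$ are dense among the mean-zero functions in $L^2(p)$ [Cordero-Erausquin et al., 2004]. Normalize so that $\|\psi\|_2=1$. Bochner's identity and (F1) give
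$$\mathbb E\big[\|\nabla^2\phi\|_F^2+\nabla\phi^\top\nabla^2U\,\nabla\phi\big]=1,\qquad\mathbb E\|\nabla\phi\|^2\lesssim\ell .$$

Let $\Theta=\langle\xi,\nabla\phi(x)\rangle$, and let $\Theta'$ be its value after a stationary $\mathsf P_0$-move. Then
$$\Theta'-\Theta=\vartheta(x)+\vartheta(x'),\qquad\vartheta(x)=\langle x-y,\nabla\phi(x)\rangle/h.$$
Integration by parts under $p_{y,\eta}$ gives $\mathbb E[\vartheta\mid y]=-h\Pi_y\psi$. With $u=\mathbb E[\nabla\phi\mid y]$ and $\bar x=\mathbb E[x\mid y]$, we obtain
$$\Theta'-\Theta=-2h\,\Pi_y\psi+R(x)+R(x')+E,\qquad E=\langle u,x+x'-2\bar x\rangle/h,\tag{C.2}$$
where $R$ is $\langle x-y,\nabla\phi-u\rangle/h$ minus its conditional mean given $y$.

The measure $p_{y,\eta}$ has Poincaré constant at most $\eta$, so $\mathbb E\|\nabla\phi-u\|^2\le\eta$. Since $x-y$ is independent of $x$, the same inequality gives
$$\mathbb ER^2\le\mathbb E\|\nabla\phi-u+\nabla^2\phi\,(x-y)\|^2\le4h^2.\tag{C.3}$$

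*The momentum defect.* We claim that
$$\mathbb E|E|\lesssim h\sqrt\sigma.\tag{C.4}$$
We have $x+x'-2x_a=\Sigma_\eta^{1/2}(z+z')$ and $x_a-\bar x=\Sigma_\eta(g_\eta-a)$. Given $y$, the vector $a$ is an independent copy of $\nabla f(X)$. So (5.1) yields
$$\mathbb E|E|\le6h\,\mathbb E\big|\langle(I+\eta Q)^{-1}u,\ \nabla f(X)-g_\eta\rangle\big|.$$

Let $u_s=\mathbb E[\nabla\phi(X)\mid Y_s]$ for $s\le\eta$, and define
$$e^*=\sup_s\|(I+sQ)(I+\eta Q)^{-1}u-u_s\|,\qquad q^*=\sup_s\,u_s^\top A_su_s,\qquad\mathcal I=\int_0^\eta\|D_s\|_F^2\,\mathrm ds.$$
Note that $\|D_su_s\|^2\le\|D_s\|\,q^*$ and $\int_0^\eta\|D_s\|\,\mathrm ds\le(\eta\mathcal I)^{1/2}$. By (3.4) and the Burkholder–Davis–Gundy inequality,
$$\mathbb E|E|\lesssim h\,\mathbb E\big[(\eta\mathcal I)^{1/4}\sqrt{q^*}+e^*\sqrt{\mathcal I}\,\big].\tag{C.5}$$
Here $\eta\,\mathbb E\mathcal I\le\eta\mathcal V(\eta)\le\sigma^2$. Doob's inequality gives $\|e^*\|_2\le2h+C\eta\sqrt\ell\lesssim h$.

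To control $q^*$, let $\widetilde U$ and $\Gamma$ be the potential and covariance of $p_{Y_s,s}$. Under this measure, the function $\langle\nabla\widetilde U,\nabla\phi\rangle-\mathrm{tr}\nabla^2\phi$ has mean zero, and its covariance with $X$ is $u_s$. Cauchy–Schwarz and Bochner's identity give
$$u_s^\top\Gamma^{-1}u_s\le\mathbb E\big[\nabla\phi^\top(\nabla^2U+I/s)\nabla\phi+\|\nabla^2\phi\|_F^2\ \big|\ Y_s\big].$$
Use $A_s\preceq\Gamma^{-1}-I/s$ and apply the Poincaré inequality to $\nabla\phi$. This gives
$$u_s^\top A_su_s\le\mathbb E\big[\nabla\phi^\top\nabla^2U\,\nabla\phi+2\|\nabla^2\phi\|_F^2\ \big|\ Y_s\big].$$
The right side is a nonnegative martingale of mean at most $2$. Hence $\Pr(q^*>\lambda)\le2/\lambda$ and $\mathbb E(q^*)^{2/3}\lesssim1$. Hölder's inequality in (C.5) now gives $\mathbb E|E|\lesssim h(\sqrt\sigma+\sigma)$, which proves (C.4).

*Conclusion.* Multiply (C.2) by $F$ and take expectations. The left side becomes $\langle\mathsf P_0^*F-F,\Theta\rangle$, and $\|\Theta\|_2\lesssim\sqrt\ell$. In the two $R$ terms we may replace $F$ by $F-\Pi_yF$. By (C.1), (C.3) and (C.4),
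$$\langle\Pi_yF,\psi\rangle\lesssim\sqrt\ell\,(\delta/h+\alpha)+\sqrt\sigma\,\|F\|_\infty .$$
The supremum of the left side over $\psi$ is $\|\Pi_x\Pi_yF\|_2\ge\|F\|_2-2\alpha$. Finally, $\alpha\le(\delta\|F\|_2/h)^{1/2}$, so Young's inequality absorbs the $\alpha$ terms. $\square$

## C.2 Completing the proof

Choose $h$ so that $\sqrt\sigma=c\epsilon/\beta$, enlarging $K_0$ if necessary so that $h\le c/\sqrt\ell$. This step size has the form stated in the theorem.

*The ideal chain.* Let $1+F_k$ be its density with respect to $p\otimes\gamma$ after $k$ epochs. Then $\|F_k\|_\infty\le\beta$ and $F_{k+1}=N^{-1}\sum_{i<N}(\mathsf P^*)^iF_k$. Telescoping gives $\|F_{k+1}-\mathsf P^*F_{k+1}\|_2\le2\|F_k\|_2/N$. By Lemma 5.3,
$$\|F_{k+1}\|_2\le\tfrac12\|F_k\|_2+\epsilon/16 .$$
After $\lceil C\ell\rceil$ epochs, the $\chi^2$-divergence is at most $\epsilon^2/16$. Talagrand's inequality bounds the $W_2$-error in the original coordinates by $\epsilon/(2\sqrt m)$.

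Probabilities and expected costs from the warm start are at most $\beta$ times their stationary values. The ideal run therefore has expected cost at most $\mathcal N=K\beta/h$.

*The actual chain.* By Lemma 5.2 and a union bound, the two runs differ with probability at most $2^{-J/2}$ when the constant in $J$ is large. Because of the query cap, the actual expected cost is at most $\mathcal N+1$.

Both $X_0$ and the ideal output have laws at most $\beta p$. By log-concavity, their distance has $k$-th moment $\mathcal O(\beta d^{k/2})$ for $k=4,8$. Including the two safeguards, Markov's inequality shows that the actual and ideal outputs differ with probability $\mathcal O((\mathcal N+\beta d^4)2^{-J/4})$.

The distance between the two outputs has fourth moment $\mathcal O(2^{J/8}+\beta d^2)$. By Cauchy–Schwarz, its mean square is at most $\epsilon^2/4$ when the constant in $J$ is large. Distances in the original coordinates are at most $m^{-1/2}$ times normalized distances, and the theorem follows. $\square$

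# D Proof of Theorem 4.1

In this appendix $m=1$, $\gamma=\mathcal N(0,I/3)$, and
$$\ell=3000\log d,\qquad R=d/\sqrt\ell,\qquad\mu=\frac d{10\ell},\qquad t=\frac1{\mu d}.$$

## D.1 The hard family

Let $\mathcal P$ be a homogeneous Poisson process in $\mathbb R^d$, scaled so that a ball of radius $r$ has intensity, or *mass*, $\mu(r/R)^d$. Put
$$r(x)=\min\{R,\mathrm{dist}(x,\mathcal P)\},\qquad w_0(x)=\tfrac12\big(R^2-r(x)^2\big).$$
The function $w_0$ is $R$-Lipschitz, and $w_0+\|x\|^2/2$ is a maximum of convex functions.

Let $w$ be the Moreau envelope $\min_{x'}\{w_0(x')+\|x-x'\|^2/2t\}$, convolved with a fixed smooth mollifier of radius $tR$. Then
$$-\frac I{1-t}\preceq\nabla^2w\preceq\frac It,\qquad|w-w_0|\le3tR^2=30.$$
So $f=\|x\|^2+w$ satisfies Assumption 3.1 with $H=(2+\mu d)I$, whose trace is at most $d^3\le T$. The target is $p=e^{-w}\gamma/Z$.

Near $x$, the function $w$ is determined by $w_0$ on $B(x,4tR)$, and hence by $\mathcal P\cap B(x,r(x)+8tR)$. The added shell of width $8tR$ has mass at most $\mu((1+8t)^d-1)\le9$. Write $B_x=B(x,R+8tR)$. By translation invariance, $\bar Z=\mathbb Ee^{-w(x)}$ does not depend on $x$, and $\bar Z\ge e^{-\mu-9}$.

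**Lemma D.1.** With probability $1-o(1)$, the following hold.

(i) $Z=(1+o(1))\bar Z$.

(ii) The $p$-means of all the functions $x_i$, $|x_i|$, $x_ix_j$ and $\mathbf 1_{x_i>0}$ are within $\mathcal O(d^{-2})$ of their $\gamma$-means.

(iii) The set $\mathcal H=\{x:r(x)\ge2^{-1/d}R\}$ has $p(\mathcal H)=1-o(1)$.

*Proof.* Let $\omega$ be the mass of $B_x\cap B_{x'}$. If $\|x-x'\|\ge\sqrt d/5$, this intersection lies in a ball of squared radius $(R+8tR)^2-d/100$. In that case
$$\omega\le(\mu+9)e^{-\ell/250}\le d^{-11}.\tag{D.1}$$

Given that the intersection contains no point of $\mathcal P$, the values $w(x)$ and $w(x')$ are independent. Moreover, $e^{-w}$ decreases when points are added. Therefore
$$e^{-\omega}\le\bar Z^{-2}\,\mathbb Ee^{-w(x)-w(x')}\le e^{2\omega}.$$
Pairs closer than $\sqrt d/5$ have $\gamma\otimes\gamma$-probability at most $e^{-cd}$, and always $\omega\le\mu+9=o(d)$. By Cauchy–Schwarz, for every fixed function $\varphi$,
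$$\mathrm{Var}\Big(\bar Z^{-1}\!\int\varphi\,e^{-w}\,\mathrm d\gamma\Big)\le d^{-10}\|\varphi\|_{L^2(\gamma)}^2 .$$
Chebyshev's inequality and a union bound give (i) and (ii).

Outside $\mathcal H$ we have $w\ge6\mu-30$. So $p(\mathcal H^c)\le e^{30-6\mu}/Z=o(1)$. $\square$

For such $\mathcal P$, the fixed matrix $\widehat\Sigma=I/4$ satisfies Assumption 3.2, and each law $p(\cdot\mid\pm x_i>0)$ is at most $3p$.

## D.2 A correct algorithm finds a new hole

Fix $\mathcal P$ as in Lemma D.1. Run the algorithm from $X_0\sim p$, and call its output $\widehat X$. The guarantee applies conditionally on the sign of any one coordinate of $X_0$. Hence the expected cost is at most $q$, we have $W_2(\mathrm{Law}(\widehat X),p)\le\epsilon$, and
$$\mathbb E\langle X_0-\widehat X,\ \mathrm{sign}(X_0)\rangle\ge\Big(\sqrt{\tfrac2{3\pi}}-\epsilon-o(1)\Big)d\ge0.4\,d .$$
Thus $\mathbb E\|X_0-\widehat X\|\ge0.4\sqrt d$, while $\mathbb E\|X_0-\widehat X\|^2\le1.4\,d$. By Cauchy–Schwarz, $\|X_0-\widehat X\|\ge\sqrt d/5$ with probability at least $1/35$.

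By Markov's inequality, $\mathrm{dist}(\widehat X,\mathcal H)>10\epsilon$ has probability at most $1/100+o(1)$. Making more than $200q$ queries has probability at most $1/200$. So the following event $\mathcal S$ has probability at least $1/100$:

* at most $200q$ queries are made;
* $\|X_0-\widehat X\|\ge\sqrt d/5$;
* the open ball of radius $2^{-1/d}R-10\epsilon$ about $\widehat X$ contains no point of $\mathcal P$.

This ball has mass $\mu_1\ge\frac\mu2e^{-20\epsilon\sqrt\ell}$, which tends to infinity.

## D.3 A new hole is expensive

Give $(X_0,\mathcal P)$ the law $\Pr^*$ that has density $e^{-w(X_0)}/\bar Z$ with respect to $\gamma\otimes\mathrm{Law}(\mathcal P)$. Its density with respect to the experiment of Section D.2 is $Z/\bar Z$. Lemma D.1 therefore gives $\Pr^*(\mathcal S)\ge1/101$.

Reveal $X_0$ and $\mathcal P\cap B_{X_0}$. The density $e^{-w(X_0)}/\bar Z$ depends only on these, so under $\Pr^*$ the rest of $\mathcal P$ is still Poisson.

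Answer a query at $x$ by growing a ball about $x$ to radius $r(x)$ and then revealing a further shell of width $8tR$. This determines $f$ near $x$. By the strong Markov property of the Poisson process, the new mass exposed in the first phase is dominated by an $\mathrm{Exp}(1)$ variable, and the unexposed part remains Poisson. The shell adds at most $9$. So the first $200q$ queries expose new mass at most $2000q$ in expectation.

On $\mathcal S$, the ball about $\widehat X$ meets $B_{X_0}$ in mass at most $1$, by (D.1). Unless the queries exposed mass at least $\mu_1/2$, this ball has unexposed mass at least $\mu_1/2-1$, and that part must contain no point. Hence
$$\frac1{101}\le{\Pr}^*(\mathcal S)\le\frac{4000\,q}{\mu_1}+e^{1-\mu_1/2}.$$
It follows that $q\gtrsim\mu_1\gtrsim T^{1/3}e^{-C\epsilon\sqrt{\log T}}/\log T$. $\square$
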